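# The Self-Directed Learning Complexity of DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many mistakes are needed to learn a DNF formula when the learner chooses the order of its predictions. Goldman and Sloan showed that $m$ mistakes suffice for monotone formulas with $m$ terms. We prove that for arbitrary $m$-term DNF formulas over $d\ge 2\lg m$ variables the optimal mistake bound is $\Theta(m\cdot\min\{m,d\})$. Thus $O(m^2)$ mistakes suffice regardless of the number of variables and the length of the terms, whereas an adversarial order forces $\Theta(md)$. We then show that unions of $m$ axis-parallel boxes in $\{0,\dots,n-1\}^d$ can be learned with a number of mistakes polynomial in $m$ and independent of both $n$ and $d$. Next we show that the polynomial behavior ends at depth two. For circuits with $m$ AND and OR gates of unbounded fan-in the complexity is still bounded independently of $d$, but its worst case is $2^{\Theta(m)}$, already at depth three. Finally, our lower bound refutes a linear bound for unions stated in the original study of the model.

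## 1 Introduction

A self-directed learner must predict the label of every instance in a finite domain. It decides which instance comes next, sees the correct label after each prediction, and pays only for wrong predictions. Goldman and Sloan [10] found that this freedom can make the size of the domain irrelevant: two mistakes suffice for a monomial or a box in any dimension, and $m$ suffice for a monotone DNF formula with $m$ terms. Their algorithms approach the target from a direction in which the first mistake must expose a corner. A general DNF formula offers no such direction, since its terms have different orientations and can hide one another. Is the cost of learning it still governed by the number of terms alone?

We show that it is, and we find the rate. Section 2 explains the interest of the question, Sections 3 and 4 give definitions and two elementary lemmas, and Section 5 reviews earlier work. Section 6 contains the main results: the tight bound $\Theta(m\min\{m,d\})$ for DNF formulas, and the bounds $O(m^2\log n)$ and $O(m^4\log m)$ for unions of $m$ boxes in $\{0,\dots,n-1\}^d$. Section 7 proves the bound $2^{\Theta(m)}$ for circuits with $m$ gates. Section 8 compares these results with the version space bound for unions in [10]. Sections 9 and 10 discuss running time, randomization and the remaining questions.

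## 2 Motivation

### 2.1 Example: testing configurations

Suppose a product has $d$ binary options and every configuration must eventually be tried. It fails for $m$ unknown reasons, each of the form "these options are on and those are off." A tester who correctly anticipates the outcome of a test can prepare for it, so only surprises are costly. The failures form an $m$-term DNF formula. Our main theorem says that the tests can be scheduled to produce only $O(m^2)$ surprises, even if every cause of failure involves millions of options.

### 2.2 How much does the order help?

The run of a deterministic learner is determined by the trials on which it errs. Together with the halving algorithm [13], this places the optimal mistake bound for a class $C$ over a domain $X$ between $\lg|C|/\lg(|X|+1)$ and $\lg|C|$. For $m$-term DNF formulas with $d\ge2\lg m$, these bounds are $\Omega(m)$ and $O(md)$.

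Under an adversarial order the upper bound is the truth, because the VC-dimension is $\Omega(md)$. To see this, give each term its own address on $\lceil\lg m\rceil$ variables, and shatter the instances that consist of an address followed by a unit vector. For monotone formulas under self-directed learning, the lower bound is the truth. General DNF formulas turn out to lie between the two. Choosing the order saves only a constant factor when $d\le m$, and beyond that point additional variables raise the cost by at most a constant factor.

## 3 Preliminary Definitions

Write $[n]=\{0,\dots,n-1\}$, with $n\ge2$, and let $X=[n]^d$. We identify a concept with its set of positive instances. Distances are Manhattan distances, $e_i$ is the $i$th unit vector, and two points at distance 1 are *neighbors*.

A *box* is a product $T=T(1)\times\dots\times T(d)$ of nonempty intervals. Let $\mathrm{BOX}^d_n(m)$ be the class of unions of at most $m$ boxes. For $n=2$ a box is a monomial, and we write $\mathrm{DNF}^d(m)=\mathrm{BOX}^d_2(m)$. For a target $f$ we fix one representation as a union of boxes $T_j$, with indices in $\{1,\dots,m\}$, and call these the *target boxes*.

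A *flat* is a subset of $X$ obtained by fixing the values of some coordinates. The other coordinates are *free*. Relative to a box $Q$, a box $T$ is *narrow* in coordinate $i$ if $T(i)\not\supseteq Q(i)$. The following is a form of Tarsi's lemma on minimal unsatisfiable formulas [1, 12].

**Lemma 1** *Let $J$ be an inclusion-minimal family of boxes covering a box $Q$. Let $H$ be a nonempty set of coordinates, in each of which some member of $J$ is narrow. Then more than $|H|$ members of $J$ are narrow in at least one coordinate of $H$.*

**Proof:** Let $\Gamma(H)$ be the set of these members, and let $H$ be a smallest counterexample. Every nonempty proper subset $H'$ has $|\Gamma(H')|>|H'|$, and $\Gamma(H)\neq\emptyset$. Hence $|\Gamma(H)|=|H|$, and Hall's theorem matches each box of $\Gamma(H)$ with its own coordinate of $H$ in which it is narrow.

By minimality, some $p\in Q$ lies in no member of $J\setminus\Gamma(H)$. Change the coordinates of $p$ in $H$, staying in $Q$, so that $p$ leaves every matched box. The other members of $J$ are not narrow on $H$, so they still miss $p$. Thus $J$ does not cover $Q$, a contradiction. ■

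In particular, there are fewer than $|J|$ coordinates in which any member of $J$ is narrow.

## 4 The Learning Model

In each trial the learner selects an instance whose label it has not seen, predicts that label, and is told the truth. The session lasts until all labels are determined. The self-directed learning complexity $\mathrm{SDC}(C)$ is the least worst-case number of mistakes of a deterministic learner on targets in $C$. As in [4, 7], we do not restrict computation. Section 9 returns to this point.

Our algorithms are built from *sweeps*. In a sweep the learner goes through a list of instances, guesses the label of each, and stops at the first wrong guess. A guess may depend on the labels earlier in the list. A label that is already known is looked up at no cost, although a wrong guess for it still stops the sweep. Hence a sweep costs at most one mistake.

Both of our lower bounds use the following observation.

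**Lemma 2** *Suppose $C$ contains distinct concepts $f_b$, for $b\in\{0,1\}^k$, such that for each instance $x$ the label $f_b(x)$ depends on at most one bit of $b$. Then $\mathrm{SDC}(C)\ge k$.*

**Proof:** The first time the learner selects an instance that depends on a given bit, the adversary sets that bit to contradict the prediction. The target is not determined until this has happened for every bit. ■

## 5 Previous Work

The model is due to Goldman, Rivest and Schapire [9]. Goldman and Sloan [10] applied it to standard concept classes, and a sweep is an ordered version of their simulation of the partial equivalence queries of Maass and Turán [15]. Ben-David and Eiron [3] and Kuhlmann [11] showed that the VC-dimension does not control the self-directed learning complexity, even for intersection-closed classes. Combinatorial characterizations appear in [4, 7]. Diakonikolas, Kontonis, Tzamos and Zarifis [8] studied halfspaces, and Mansouri et al. [16] connected the model with contrastive examples. Apart from the claim examined in Section 8, we know of no earlier bound for general DNF formulas that is independent of $d$.

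We borrow several ideas. Isolating a term by fixing a few variables is familiar from query learning of DNF formulas with few terms [2, 6], where the number of queries grows with $d$. We use the weighted majority algorithm of Littlestone and Warmuth [14], with one expert for each string of advice, in the spirit of Ben-David, Pál and Shalev-Shwartz [5]. The new ingredients are a description of the target whose length does not depend on $d$, and an order of predictions under which the expert holding that description is rarely penalized.

## 6 Self-directed learning complexity of DNF formulas and unions of boxes

### 6.1 Unions of Boxes in Any Dimension

**Theorem 3** $\mathrm{SDC}(\mathrm{BOX}^d_n(m))=O(m^2\log n)$, *with an absolute implied constant.*

The proof needs two lemmas. The first shows that, at constant cost, the learner can label a whole flat or obtain a useful counterexample inside it. The second shows that a fully labeled flat allows part of the target to be described in few bits.

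**Lemma 4** *Given a flat $F$ and any hypothesis $h:X\to\{0,1\}$, four sweeps suffice to obtain one of the following:*

*(a) the labels of all points of $F$;*

*(b) a negative point $z\in F$ with $h(z)=1$;*

*(c) a positive point $x\in F$ with $h(x)=0$, together with a free coordinate $i$ such that $x_i\notin T_j(i)$ for some target box $T_j$ that meets $F$.*

**Proof:** Relative to a base point $x\in F$, an *outward neighbor* of $z\in F$ is a neighbor of $z$ in $F$ that is farther from $x$ than $z$ is. We use the following fact.

(∗) If a negative point $z$ has a positive outward neighbor $p$ that differs from it in coordinate $i$, then $x_i\notin T_j(i)$ for every target box $T_j$ containing $p$.

Indeed, the interval $T_j(i)$ contains $p_i$ but not $z_i$, and $z_i$ lies weakly between $x_i$ and $p_i$.

The first, second and fourth sweeps run over all of $F$. If one of them has no wrong guess we have (a), so assume that each one we perform stops.

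*First sweep.* Guess according to $h$, in any order. We obtain (b) or a positive point $x$ with $h(x)=0$.

*Second sweep.* Use base point $x$ and proceed by decreasing distance from it. Guess 1 at $z$ exactly when $h(z)=1$ or $z$ has a positive outward neighbor. If the sweep stops at a negative point, we have (b), or we have (c) by (∗). Otherwise it stops at a positive point $y$ with $h(y)=0$, all of whose outward neighbors are negative.

Let $P$ be the box of all $p\in F$ such that, for each free $i$, we have $p_i\le y_i$ if $y_i\ge x_i$, and $p_i\ge y_i$ if $y_i\le x_i$. Then $y$ is a corner of $P$. Every target box $T_j$ containing $y$ has $T_j(i)\subseteq P(i)$ for each free $i$.

*Third sweep.* Go through $P$ by decreasing distance from $y$, guessing 0. This finds a positive point $y'\in P$ farthest from $y$. Let $Q$ be the box with opposite corners $y$ and $y'$.

*Fourth sweep.* Use base point $y$ and proceed by decreasing distance from it. Guess 1 on $Q$, and guess according to $h$ elsewhere. Let $z$ be the stopping point.

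If $z\in Q$, then $z$ is negative, so $z\ne y'$. Thus $z$ has an outward neighbor in $Q$, which was correctly guessed to be positive, and (∗) gives (c) for the point $y$. If $z\notin Q$ is negative, we have (b).

In the remaining case $z$ is positive, $h(z)=0$, and $z_i\notin Q(i)$ for some free $i$. We claim that $z$ and $i$ satisfy (c). If $z_i\notin P(i)$, any target box containing $y$ shows this. Otherwise, move $y'$ one step toward $z_i$ in coordinate $i$. The result lies in $P$ and is farther from $y$ than $y'$ is, so it is negative. Hence any target box $T_j$ containing $y'$ has $z_i\notin T_j(i)$. ■

A labeled flat need not reveal which coordinates matter. For example, $x_1x_v\vee x_2\bar x_v$ is constant on the flat $x_1=x_2=1$, whatever $v>2$ may be. Naming $v$ would take about $\lg d$ bits. We therefore let a description refer to such a coordinate by a symbol until it can be located cheaply.

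A *sketch* consists of:

- a set $I\subseteq\{1,\dots,m\}$, and a box $K_j$ for each $j\in I$;
- a set $U$ of symbols with $|U|\le|I|$, and a set $E_{j,u}\subseteq[n]$ for each $j\in I$ and $u\in U$.

The sketch is *faithful* if each $j\in I$ is the index of a target box, and there is an injection $\lambda$ from $U$ to the coordinates such that for every $j\in I$,

$$K_j\supseteq T_j,\qquad K_j(i)=T_j(i)\ \text{ for } i\notin\lambda(U),\qquad E_{j,u}=K_j(\lambda(u))\setminus T_j(\lambda(u))\ \text{ for } u\in U.$$

The map $\lambda$ is not part of the sketch.

A sketch *accepts* $x$ if for every $a\in[n]^U$ there is a $j\in I$ such that $x\in K_j$ and $a_u\notin E_{j,u}$ for all $u\in U$. Otherwise it *rejects* $x$. Taking $a_u=x_{\lambda(u)}$ shows that a faithful sketch accepts only positive points.

**Lemma 5** *There is a deterministic revision procedure with the following property. Its input is a sketch, a flat $F$ with at most $m$ fixed coordinates, the labels of $F$, a point $x\in F$, and a stream of advice bits. If the sketch is faithful and $x$ is positive but rejected, then for suitable advice it outputs a faithful sketch, and one of the following holds:*

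*(i) $I$ is unchanged, $U$ loses one symbol, and $O(m)$ bits are read;*

*(ii) $I$ gains $r\ge1$ indices, $U$ gains fewer than $r$ symbols, and $O(rm\log n)$ bits are read.*

**Proof:** Call a flat $W\subseteq F$ a *window* if it has at most $3m$ fixed coordinates, its positive points form a nonempty box, and it is disjoint from every $K_j$ that does not contain $x$.

A window exists. For each $j\in I$ with $x\notin K_j$, choose $i$ with $x_i\notin K_j(i)$, and fix coordinate $i$ to $x_i$. The resulting flat contains $x$, so it meets a target box. As long as two target boxes meeting the flat have different intervals in a free coordinate, fix that coordinate to a value in exactly one of the two intervals. Each such step reduces the number of target boxes meeting the flat, without reducing it to zero. After fewer than $m$ steps, all target boxes meeting the flat have the same intersection with it, and the flat is a window.

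The procedure can recognize windows from its input. It takes the first one, $W$, in some fixed order. Let $Q$ be the box of positive points of $W$, and let $J$ index a minimal family of target boxes covering $Q$. The advice supplies $J$, using $m$ bits.

For $j\in J$ we have $\emptyset\ne T_j\cap W\subseteq Q$, so $T_j(i)\subseteq Q(i)$ for every free coordinate $i$ of $W$. Let $H$ be the set of coordinates in which some $T_j$ with $j\in J$ is narrow relative to $Q$. By Lemma 1, $|H|<m$. Moreover,

$$T_j(i)=Q(i)\quad\text{for all } j\in J \text{ and all free } i\notin H.\tag{1}$$

The procedure computes the set $Z$ consisting of the fixed coordinates of $W$ and all $i$ such that $K_j(i)\ne Q(i)$ for some $j\in J\cap I$. By (1) and faithfulness, each free coordinate in $Z$ belongs to $H\cup\lambda(U)$. Hence $|Z|\le5m$.

*Case 1: $J\subseteq I$.* For $j\in J$ the box $K_j\supseteq T_j$ meets the window, so $x\in K_j$. Since $x$ is rejected, there is an $a\in[n]^U$ such that every $j\in J$ has a symbol $u(j)$ with $a_{u(j)}\in E_{j,u(j)}$.

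Suppose $\lambda(U)\cap Z=\emptyset$. Then for each $j\in J$,

$$a_{u(j)}\in K_j(\lambda(u(j)))=Q(\lambda(u(j))).$$

As $\lambda$ is injective, some $p\in Q$ has $p_{\lambda(u(j))}=a_{u(j)}$ for all $j\in J$. This point lies in no $T_j$ with $j\in J$, a contradiction.

So some symbol $u$ has $\lambda(u)\in Z$. The advice names $u$ and the position of $\lambda(u)$ within $Z$, using $O(\log(2m))$ bits. For every $j\in I$ the procedure removes $E_{j,u}$ from $K_j(\lambda(u))$, which leaves $T_j(\lambda(u))$. It then deletes $u$. This gives (i).

*Case 2: $N=J\setminus I$ has $r\ge1$ elements.* Let $H'=H\setminus(Z\cup\lambda(U))$. For $i\in H'$ and $j\in J\cap I$ we have $T_j(i)=K_j(i)=Q(i)$. Thus the only members of the cover that are narrow on $H'$ have indices in $N$, and Lemma 1 gives $|H'|<r$.

The advice supplies the number $|H'|$, and the procedure creates that many new symbols. We extend $\lambda$ by mapping them onto $H'$. For old indices $j$ and new symbols $u$, the procedure sets $E_{j,u}=\emptyset$. This is correct because $H'$ avoids the old range of $\lambda$.

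For $j\in N$ put

$$K_j(i)=\begin{cases}T_j(i)& i\in Z,\\ Q(i)& i\notin Z.\end{cases}$$

Coordinates outside $Z$ are free, so $K_j\supseteq T_j$. By (1), the two boxes differ only on $H\setminus Z$, which lies in the new range of $\lambda$.

For each $j\in N$, the advice lists the intervals $T_j(i)$ for $i\in Z$, in the order of the coordinates. For each symbol $u$ it also lists the two intervals $K_j(\lambda(u))$ and $T_j(\lambda(u))$, whose difference is $E_{j,u}$. That is at most $7m$ intervals for each new index. The procedure adds $N$ to $I$, giving (ii). ■

**Proof of Theorem 3:** Consider a sequence of correctly advised revisions that starts from the empty sketch. The quantity $2|I|-|U|$ starts at 0, increases at each revision, and never exceeds $2m$. So there are at most $2m$ revisions. The values of $r$ sum to at most $m$, so the total advice has length at most some $\beta=O(m^2\log n)$.

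The learner has one expert for each string in $\{0,1\}^\beta$. Each expert starts with weight 1 and the empty sketch, and reads its string from left to right as advice. If a revision cannot be carried out with the bits it reads, the expert keeps its current sketch. The learner also keeps a stack of pairs $(F,x)$, where $F$ is a flat and $x\in F$ is positive. Figure 1 gives the algorithm.

> **Learn-union**
>
> Start with an empty stack, and repeat:
>
> 1. Let $F$ be the flat on top of the stack, or $X$ if the stack is empty.
> 2. Let $h(p)=1$ exactly when the experts accepting $p$ hold at least half the total weight.
> 3. Apply Lemma 4 to $F$ and $h$.
>    - In case (a), halt if the stack is empty. Otherwise let $(F,x)$ be the top pair. Every expert that rejects $x$ revises its sketch using $F$ and $x$. Then pop the pair.
>    - In case (b), halve the weight of every expert that accepts $z$.
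>    - In case (c), halve the weight of every expert that rejects $x$, and push $(\{p\in F:p_i=x_i\},\,x)$.

*Figure 1: The self-directed learning algorithm for unions of boxes.*

By (c), a newly pushed flat meets fewer target boxes than the flat from which it was formed. It still meets at least one, since it contains a positive point. Hence the stack always has fewer than $m$ pairs, and its flats have fewer than $m$ fixed coordinates.

Fix the target. This determines the whole run, and in particular the sequence of popped pairs. Follow that sequence from the empty sketch, choosing correct advice whenever a revision is called for. The concatenated advice, padded to length $\beta$, is the string of an expert whose sketch is always faithful. Call it the *good expert*.

The good expert is never penalized in case (b). Suppose it is penalized in case (c), when $(F,x)$ is pushed. By the time this pair is popped, the good expert has made a revision while the pair was on the stack. For if it has made none earlier, it still rejects $x$, and so it revises just before the pop.

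There are at most $2m$ revisions, and fewer than $m$ pairs are on the stack during each. At any moment fewer than $m$ pairs are still waiting to be popped. The good expert is therefore penalized at most $(2m+1)(m-1)\le2m^2$ times.

Each iteration of type (b) or (c) multiplies the total weight by at most $3/4$. After $s$ such iterations,

$$2^{-2m^2}\le 2^{\beta}(3/4)^s,$$

so $s\le3(\beta+2m^2)$. Every iteration of type (a), except a final one, pops a pair, so there are at most $s+1$ of these. Thus the algorithm halts, with all of $X$ labeled, after at most $4(2s+1)=O(m^2\log n)$ sweeps. ■

### 6.2 DNF Formulas

For $n=2$ the bound of Theorem 3 is optimal.

**Theorem 6** *For all $m,d\ge1$ we have $\mathrm{SDC}(\mathrm{DNF}^d(m))=O(m\min\{m,d\})$. If $d\ge2\lg m$, then*

$$\mathrm{SDC}(\mathrm{DNF}^d(m))\ge \frac{m\min\{m,d\}}{12}.$$

**Proof:** Theorem 3 gives $O(m^2)$. The class has at most $(3^d+1)^m$ members, so the halving algorithm gives $2md$.

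For the lower bound, take variables $y_1,\dots,y_k$ and $s_1,\dots,s_{k-1}$, and $\lceil\lg r\rceil$ address variables. Let

$$M=\bigvee_{i<k}\bigl(y_i\bar s_i\vee s_iy_{i+1}\bigr)\ \vee\bigvee_{i<k-1}s_i\bar s_{i+1}.$$

This is the negation of the standard sequential encoding of "at most one $y_i$ is true," and it has $\max\{0,3k-4\}$ terms. If $M=0$ and $y_i=1$, then $s_l=1$ for all $l\ge i$, and so $y_l=0$ for all $l>i$. Conversely, for each $i$ we get $M=0$ by making $y_i$ the only true $y$-variable and setting $s_l=1$ exactly for $l\ge i$.

Let $A_1,\dots,A_r$ be monomials specifying distinct full settings of the address variables. For $b\in\{0,1\}^{r\times k}$ define

$$f_b=M\vee\bigvee_{a=1}^r\Bigl(A_a\wedge\bigwedge_{i:\,b_{a,i}=0}\bar y_i\Bigr).$$

An instance with $M=0$, $A_a=1$ and $y_i=1$ has label $b_{a,i}$, and such an instance exists for each pair $(a,i)$. No other label depends on $b$. By Lemma 2, these formulas force $rk$ mistakes.

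Take $r=\lceil m/2\rceil$ and $k=\lceil\min\{m/6,\,d/4\}\rceil$. Since $3k-4<m/2-1$, there are at most $m$ terms. Since $2k-1<d/2+1$ and $\lceil\lg r\rceil\le\lg m\le d/2$, there are at most $d$ variables. Finally, $rk\ge m\min\{m,d\}/12$. ■

Reading the Boolean variable $x_i$ as the condition $x_i\ge1$ gives the same lower bound for $\mathrm{BOX}^d_n(m)$, for every $n\ge2$.

### 6.3 Unions of Boxes in Arbitrarily Large Grids

We next remove the dependence on $n$, at the price of a larger polynomial.

**Theorem 7** *For all $n$, $d$ and $m\ge2$, we have $\mathrm{SDC}(\mathrm{BOX}^d_n(m))=O(m^4\log m)$.*

For $p\le y$ in the coordinatewise order, let $[p,y]$ be the box with lower corner $p$ and upper corner $y$.

**Lemma 8** *Given a positive point $p$, $O(m)$ sweeps produce a list of at most $m$ points, one of which agrees with the upper corner of some target box containing $p$ in all but at most $2m$ coordinates. By symmetry, the same holds for lower corners.*

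**Proof:** Keep a box $R$ with lower corner $p$, initially the set of all points $x\ge p$. Also keep a set $D$, initially empty, that is a union of entirely positive boxes $[p,y]$. Repeat the following.

Sweep $R\setminus D$ by decreasing coordinate sum, guessing 0. If no positive point is found, stop. Otherwise let $y$ be the point found, and let $T$ be a target box containing it. The upper corner of $T\cap R$ is at least $y$, so it is outside $D$. By the choice of $y$, it equals $y$.

Now sweep $[p,y]$ by decreasing coordinate sum, guessing 1.

- If all its points are positive, add $[p,y]$ to $D$. Then $T$ no longer meets $R\setminus D$.
- Otherwise we find a negative $z$ and a positive $z+e_i$, both in $[p,y]$. Note that $z+e_i\notin D$, because $z\notin D$. Cut $R$ down to its part with $x_i\le z_i$. A target box containing $z+e_i$ met $R\setminus D$ before the cut and now misses $R$.

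In both cases fewer target boxes meet $R\setminus D$, so this happens at most $m$ times. At the end $f\cap R$ is the union of at most $m$ known boxes $[p,y]\cap R$. Output their upper corners.

Take a minimal family $J$ of target boxes covering $f\cap R$, and let $T\in J$ contain $p$. One of the known boxes, $Q$, contains the upper corner of $T\cap R$, and hence all of $T\cap R$. Some point of $T\cap R$ lies in no other member of $J$. Therefore $T$ belongs to every subfamily of $J$ that covers $Q$, and in particular to a minimal one.

By Lemma 1, $T$ is narrow relative to $Q$ in fewer than $m$ coordinates. Also, $R$ was cut in at most $m$ coordinates. In every other coordinate $i$, the inclusions $T(i)\supseteq Q(i)$ and $T\cap R\subseteq Q$ show that $T(i)$ and $Q(i)$ have the same upper end. ■

**Proof of Theorem 7:** The learner keeps sets $G_1,\dots,G_d\subseteq[n]$ of a common size $q$, each initially $\{0,1\}$. Let $\lfloor x\rfloor$ be the point obtained by rounding each $x_i$ down to $G_i$.

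A round starts by learning $f$ on $G_1\times\dots\times G_d$. The restriction is a union of at most $m$ boxes in a copy of $[q]^d$, so by Theorem 3 this costs $O(m^2\log q)$ mistakes. Next the learner sweeps $X$, guessing $f(\lfloor x\rfloor)$ at $x$. If no guess is wrong, it has finished.

Otherwise $f(x)\ne f(\lfloor x\rfloor)$ for some $x$. One sweep along an increasing path from $\lfloor x\rfloor$ to $x$ finds points $z$ and $z+e_i$ with different labels. The value $t=z_i+1$ satisfies $\lfloor x\rfloor_i<t\le x_i$, so $t\notin G_i$. Add $t$ to $G_i$.

- If $z+e_i$ is positive, every target box containing it has lower end $t$ in coordinate $i$. Apply Lemma 8 for lower corners at $z+e_i$. For each listed point $y$ and each coordinate $l$, add $y_l$ to $G_l$.
- If $z$ is positive, every target box containing it has upper end $t-1$ in coordinate $i$. Apply Lemma 8 for upper corners at $z$. For each listed $y$ and each $l$, add $y_l+1$ to $G_l$, provided it is less than $n$.

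The round ends by padding the smaller sets with arbitrary values, so that all sizes are equal again.

Associate with each target box $[a,b]$ the two vectors $a$ and $b+(1,\dots,1)$. The *defect* of such a vector $v$ is the number of coordinates $l$ with $v_l\notin G_l\cup\{n\}$. Defects never increase. In every round but the last, consider the vector of the box supplied by Lemma 8. Its defect strictly decreases because $t$ is added, and afterwards its defect is at most $2m$.

This can happen at most $2m+1$ times for each of the at most $2m$ vectors, so there are $O(m^2)$ rounds. Each round increases $q$ by at most $m+1$, so $q=O(m^3)$ throughout. Hence each round costs $O(m^2\log m)$ mistakes. ■

## 7 Relation to Circuit Size and Depth

Theorem 6 says that a self-directed learner pays for the gates of a DNF formula, however many inputs they have. We now ask whether this persists at greater depth.

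Let $\mathrm{FUN}^d(m)$ be the class of functions $g(T_1,\dots,T_m)$ on $\{0,1\}^d$, where the $T_j$ are monomials and $g$ is any Boolean function. It contains every circuit with $m$ AND and OR gates of unbounded fan-in and any number of negations. This is because the literals entering a gate can be combined into a monomial, the negation of a monomial, or a constant.

**Theorem 9** *Uniformly in $d$, we have $\mathrm{SDC}(\mathrm{FUN}^d(m))=2^{O(m)}$. For $d\ge2^k$, monotone circuits of depth three with $3k+1$ gates have self-directed learning complexity at least $2^{k-1}$. Hence, in the worst case over $d$, circuits with $m$ AND and OR gates have complexity $2^{\Theta(m)}$.*

Put $L=m4^m$.

**Lemma 10** *Given $x\in\{0,1\}^d$ and a target $f\in\mathrm{FUN}^d(m)$, the learner can label an entire flat that contains $x$ and has at most $L$ fixed variables, making at most $(m+1)(2^m+1)$ mistakes.*

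**Proof:** Complement variables so that $x$ is all ones, and start with $F=\{0,1\}^d$. The restriction of $f$ to $F$ is a multilinear polynomial over $\mathrm{GF}(2)$ in the free variables. Its *support* is the collection of sets of variables whose product has coefficient 1.

Go through $F$ by increasing weight. The label of a point is the sum of the coefficients of all subsets of its true free variables. All of these coefficients but the one for the full set have already been determined, and we guess that this one is 0. Thus each wrong guess reveals a new member of the support. If there are at most $2^m$ wrong guesses, we have labeled $F$.

Otherwise stop after finding $2^m+1$ members. The function $f$ is a sum of at most $2^m$ products of the $T_j$. On $F$, each nonzero product has the form $\prod_{i\in P}x_i\prod_{i\in N}(1+x_i)$, with $P$ and $N$ disjoint. Two of the sets found must occur in the expansion of the same product. Any variable in which these two differ lies in $N$, and so occurs negated in some $T_j$ that meets $F$.

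For every pair of sets found, fix to 1 one variable in which they differ. This fixes at most $4^m$ variables, keeps $x$ in the flat, and reduces the number of $T_j$ meeting the flat. Start again on the smaller flat. There are at most $m$ restarts. ■

**Proof of Theorem 9:** We first give the algorithm. The *type* of a variable records, for each $j$, whether it occurs in $T_j$ positively, negatively or not at all. There are at most $3^m$ types. The *status* of a set of variables at a point is all-zero, all-one or mixed. The value of $f$ depends only on the status of the set of variables of each type.

The learner keeps a set $S$ of variables and a partition of the others into *blocks*. Initially $S$ is empty and there is one block. A *family* is a nonempty set consisting of all variables of one type outside $S$. We maintain that every block is a union of families, so there are at most $3^m$ blocks.

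Let $\pi(x)$ be obtained from $x$ by replacing the values in each mixed block with $10\cdots0$. Let $Y$ be the set of points at which, in each block, all variables after the first are equal. Then $Y$ contains the range of $\pi$. It is a cube of dimension $d'\le|S|+2\cdot3^m$, on which $f$ belongs to $\mathrm{FUN}^{d'}(m)$. A round has three steps.

1. Learn $f$ on $Y$ by halving, with at most $2^m+2md'$ mistakes.
2. Sweep the whole cube, guessing $f(\pi(x))$ at $x$. If no guess is wrong, halt. Otherwise we have $x$ and $x'=\pi(x)$ with $f(x)\ne f(x')$. Apply Lemma 10 to label flats $F\ni x$ and $F'\ni x'$.
3. Move into $S$ one variable of each block and all variables fixed in $F$ or $F'$. Split what remains of each block, keeping two variables together exactly when exchanging them preserves both $f|_F$ and $f|_{F'}$.

Exchangeability is an equivalence relation, and free variables of the same type are exchangeable. So step 3 is well defined and preserves the invariant.

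Call a family *small* if it has at most $L+2$ members, and *large* otherwise. We claim that step 3 either moves a member of a small family into $S$, or reduces the number of pairs of types that share a block.

Suppose it does neither. In what follows, blocks and families are those at the start of the round. Every block contains a large family, since one of its variables was moved. All members of small families are free in $F$, and so are at least three members of every large family. Any two variables of a block that are free in $F$ are exchangeable in $f|_F$. Indeed, either they have the same type, or their types still share a block after the round and thus have exchangeable free representatives.

Let $B$ be a block that is mixed at $x$, and let $B'$ be the set of its variables that are free in $F$. We change values in $B'$ without changing $f$. Note that flipping a variable has no effect on $f$ if its family is mixed both before and after the flip.

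First we make $B'$ mixed. If all its variables have the value $c$, then some fixed variable of $B$ has the value $1-c$. The family of that variable is large, and we may flip one of its free members.

Next, hold the variables outside $B'$ constant. By exchangeability, $f$ depends only on the number $w$ of ones in $B'$. If $1\le w\le|B'|-2$, the ones can be placed so that three free members of a large family have the values $1,0,0$. Flipping the last of these shows that $w$ and $w+1$ give the same value of $f$. So all mixed assignments to $B'$ give the same value. We choose one that makes every large family in $B$ mixed and every small family in $B$ all-zero.

Do this for every mixed block of $x$, and likewise for $x'$ within $F'$. The points $x$ and $x'$ have the same mixed blocks and agree outside them. Hence the two resulting points give every type the same status, and $f(x)=f(x')$. This contradiction proves the claim.

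Families only shrink, and blocks never merge. So there are at most $3^m(L+2)+9^m+1=2^{O(m)}$ rounds. Each adds at most $2L+3^m$ variables to $S$, so $d'=2^{O(m)}$ throughout. The total number of mistakes is $2^{O(m)}$.

For the lower bound, color $2^k$ of the variables with colors from $\{0,1\}^k$, and ignore any others. Let $T_{t,c}$ be the conjunction of the variables whose color has $t$th bit $c$, and put

$$f=\bigwedge_{t=1}^k\,(T_{t,0}\vee T_{t,1}).$$

This circuit has $3k+1$ gates. It accepts $x$ exactly when all colored variables that are 0 in $x$ have the same color.

Group the colored variables into $2^{k-1}$ pairs, and reserve two colors for each pair. Let bit $b_l$ determine whether the $l$th pair receives one of its colors twice or receives both. A label depends on $b$ only when the colored variables set to 0 form exactly one of the pairs, and then it reveals just that pair's bit. Lemma 2 gives the bound $2^{k-1}$. ■

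The restriction to AND and OR gates is necessary. A single parity gate over an unknown set of variables forces $d$ mistakes, since the adversary can contradict the learner whenever the chosen instance is linearly independent of the earlier ones.

## 8 Relation to the Version Space Bound for Unions

Section 9 of the symposium version of [10] treats a box as a concept spanned by two opposite corners. Its Theorem 12, given with a proof sketch, asserts that a union of $m$ concepts costs at most $m$ times the size of a spanning set. Together these statements would give $\mathrm{SDC}(\mathrm{BOX}^d_n(m))\le2m$.

That bound is false. The construction in Theorem 6, with $k=3$ and $r=11$, gives formulas with 16 terms on 9 variables that force 33 mistakes. The difficulty is that two corners may be positive because they lie in different target boxes. This cannot happen for monotone terms, each of which is spanned by one point, so the bound of $m$ for monotone DNF formulas is unaffected. Theorem 7 shows that the qualitative conclusion for boxes was right: the cost of a union can be bounded independently of both $n$ and $d$.

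## 9 Variations on the model

### 9.1 Running time

The definition in [10] asks that each instance be chosen in polynomial time from the examples seen so far. For DNF formulas, the algorithm of Figure 1 performs trial $t$ in time $2^{O(m^2)}\,\mathrm{poly}(d,t)$. There are $2^{O(m^2)}$ experts, the lists in the sweeps can be generated one point at a time, and a labeled flat has at most $t$ points and hence at most $t^2$ subflats to test as windows. The algorithm therefore meets that requirement for every fixed $m$, with an exponent independent of $m$. We do not obtain time polynomial in $m$.

The total number of trials is necessarily exponential in $d$ for fixed $m$. A learner using at most $t$ trials and $M$ mistakes can distinguish at most $(t+1)^M$ concepts; see also the trade-off in [3].

### 9.2 Randomized learners

In Lemma 2, a uniformly random $b$ forces any randomized learner to make at least $k/2$ mistakes in expectation. All of our upper bounds are deterministic. Hence the rates in Theorems 6 and 9 are also optimal for randomized learners, even when the target is fixed in advance.

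## 10 Conclusions and Open Problems

The independence of dimension that Goldman and Sloan found for monomials and monotone formulas extends to all DNF formulas, to unions of boxes, and to AND/OR circuits of any depth. In the worst case over the number of variables, the self-directed learning complexity is $\Theta(m)$ for monotone $m$-term DNF formulas, $\Theta(m^2)$ for general ones, and $2^{\Theta(m)}$ for circuits with $m$ gates and depth three or more.

Two questions remain. For unions of $m$ boxes with $n$ and $d$ both unrestricted, our bounds are $\Omega(m^2)$ and $O(m^4\log m)$, and we do not know whether large grids are really harder than the Boolean cube. We also do not know whether DNF formulas can be learned with $\mathrm{poly}(m)$ mistakes when trial $t$ must take time polynomial in $m$, $d$ and $t$.

## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory (A)*, 43:196–204, 1986.

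[2] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[3] S. Ben-David and N. Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 33:87–104, 1998.

[4] S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 29:45–63, 1997.

[5] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

[6] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. *Journal of Computer and System Sciences*, 51:367–373, 1995.

[7] P. Devulapalli and S. Hanneke. The dimension of self-directed learning. In *Algorithmic Learning Theory*, 2024. arXiv:2402.13400.

[8] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Self-directed linear classification. In *Conference on Learning Theory*, 2023. arXiv:2308.03142.

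[9] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. *SIAM Journal on Computing*, 22:1006–1034, 1993.

[10] S. A. Goldman and R. H. Sloan. The power of self-directed learning. AAAI Spring Symposium, Technical Report SS-93-06, 1993. Full version in *Machine Learning*, 14:271–294, 1994. Section and theorem numbers cited here are those of the symposium version.

[11] C. Kuhlmann. On teaching and learning intersection-closed concept classes. In *EuroCOLT*, 1999.

[12] O. Kullmann. Constraint satisfaction problems in clausal form I: Autarkies and deficiency. *Fundamenta Informaticae*, 109:27–81, 2011.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[14] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

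[15] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

[16] F. Mansouri, H. U. Simon, A. Singla, Y. Chen, and S. Zilles. Formal models of active learning from contrastive examples. arXiv:2506.15893, 2025.
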